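# Limit distributions of the nearest neighbour density estimator without regularity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berlinet and Servien characterised the convergence in law of the $k_n$-nearest neighbour density estimator at points having a regularity index. We remove this hypothesis. Let $k_n\to\infty$ and $k_n/n\to0$. For every density on $\mathbb R^d$, the estimator centred at a deterministic local average is asymptotically normal, in the sense that the Kolmogorov distance tends to zero on average over the point of estimation. At almost every point, the standardised error can only have limits of the form $\mathcal N(\theta,1)$. If $(k_n)$ is nondecreasing and regularly varying with index less than one, then at any point where the density is positive the error has a limit law if and only if an explicit numerical sequence converges. Finally, for each $(k_n)$ we determine exactly which laws occur as limits at a fixed point when the density varies. They are all Gaussian if the downward steps of $(k_n)$ are $o(\sqrt{k_n})$, and this order is sharp. For some sequences $k_n\sim\sqrt n$, every law on the line occurs.

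**Keywords:** Asymptotic normality; nearest neighbour estimator; intermediate order statistics; small ball probability.

**AMS Subject Classification:** 62G05; 60F05; 62G30

## 1. Introduction

The nearest neighbour density estimator of Loftsgaarden and Quesenberry (12) is consistent at almost every point, whatever the density. Its central limit theorems, on the other hand, rest on local assumptions. Moore and Yackel (14) and Mack (13) used derivatives of the density, as did Biau, Chazal, Cohen-Steiner, Devroye and Rodríguez (6) for weighted estimators. Berlinet and Levallois (4) replaced derivatives by a bound on ratios of ball measures. Berlinet and Servien (5) then found a necessary and sufficient condition for a limit law to exist, at points having a regularity index in the sense of Beirlant, Berlinet and Biau (3).

This paper treats arbitrary densities. In Section 2 we prove a central limit theorem, averaged over the point of estimation, which holds for all densities and all sequences with $k_n\to\infty$ and $k_n/n\to0$. We then give a necessary and sufficient condition at a fixed point. It contains the theorem of (5), and for the usual choices of $k_n$ it requires only that the density be positive at the point. Lastly we describe, for each sequence $(k_n)$, all the possible limit laws. Section 3 gives examples, several of which show that the statements are sharp.

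## 2. Definitions and results

Let $X_1,X_2,\dots$ be independent vectors of $\mathbb R^d$ with law $\mu$ and density $f$, of which a finite Borel version is fixed. Write $B(x,r)$ for the closed Euclidean ball, $V_d$ for the volume of the unit ball, and $Z$ for a standard normal variable with distribution function $\Phi$. Throughout, the integers $1\le k_n\le n$ satisfy

$$k_n\to\infty,\qquad p_n:=k_n/n\to0. \tag{1}$$

Let $R_n(x)$ be the distance from $x$ to its $k_n$-th nearest neighbour among $X_1,\dots,X_n$. The estimator and, when $f(x)>0$, its standardised error are

$$f_{k_n}(x)=\frac{p_n}{V_dR_n(x)^d},\qquad T_n(x)=\sqrt{k_n}\,\frac{f_{k_n}(x)-f(x)}{f(x)}.$$

For $f(x)>0$ put

$$\varphi_x(r)=\frac{\mu(B(x,r))}{f(x)V_dr^d}-1,\qquad r_n(x)=\Big(\frac{p_n}{V_df(x)}\Big)^{1/d},\qquad b_n(x)=\sqrt{k_n}\,\varphi_x(r_n(x)).$$

We call $x$ a Lebesgue point if $\varphi_x(r)\to0$ as $r\to0$. This holds for $\mu$-almost every $x$. The population version of the estimator is

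$$\bar f_n(x)=\frac{p_n}{V_d\rho_n(x)^d},\qquad \rho_n(x)=\inf\{r:\mu(B(x,r))\ge p_n\}.$$

We also attach a set of affine maps to the sequence $(k_n)$. Let

$$\varepsilon_n=k_n^{-1/2},\qquad s_n=\log(n/k_n),\qquad A_n(z)=s_n+\varepsilon_nz,$$

$$\gamma_{n,m}(z)=A_n^{-1}A_m(z)=\sqrt{k_n}\,(s_m-s_n)+\sqrt{k_n/k_m}\;z.$$

Denote by $\Gamma$ the set of maps $z\mapsto a+cz$, with $a\in\mathbb R$ and $0\le c\le1$, which are limits of $\gamma_{n_j,m_j}$ for some $n_j,m_j\to\infty$.

Every law on $\mathbb R$ is the law of $Q(Z)$ for a unique nondecreasing left-continuous $Q:\mathbb R\to\mathbb R$. We say that $Q$ is *compatible* with $(k_n)$ if

- $Q\circ\gamma=\gamma\circ Q$ for every nonconstant $\gamma\in\Gamma$, and
- $Q(a)\le a\le Q(a+)$ for every constant map $\gamma\equiv a$ in $\Gamma$.

### 2.1. Known conditions of convergence

The point $x$ has regularity index $\alpha_x>0$ if, for some $C_x\neq0$,

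$$f(x)\varphi_x(r)=C_xr^{\alpha_x}+o(r^{\alpha_x})\quad\text{as }r\to0. \tag{2}$$

**Theorem 2.1** (Berlinet and Servien (5)). *Assume (1), (2) and $f(x)>0$. Then $T_n(x)$ converges in distribution if and only if $k_n^{1+d/(2\alpha_x)}/n$ has a finite limit $\kappa$. The limit law is then $\mathcal N\big(C_x(\kappa/V_d)^{\alpha_x/d}f(x)^{-1-\alpha_x/d},1\big)$.*

More recent limit theorems also assume local regularity. Portier (15) studies the nearest neighbour empirical process at continuity points of $f$. The preprint (19) proves asymptotic normality of the empirical radius of fixed mass on the line, when $f$ is continuous near both ends of the interval.

Since $R_n(x)$ is an intermediate order statistic, the classical theory of such statistics is also relevant. Chibisov (10), for ranks growing like a power, and Wu (18), for nondecreasing ranks, showed that the nondegenerate limits under affine norming are of normal or lognormal type. Balkema and de Haan (2) showed that arbitrary laws can arise when the ranks are unrestricted, and studied ranks with increments $o(\sqrt{k_n})$.

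We borrow two ideas from this theory. Lemma 2.5 is a form of the criterion going back to Smirnov (16). Lemma 2.7 derives a functional equation by comparing two sample sizes, as in the works just cited and in Balkema (1). Theorem 2.3(a) is a relative of Wu's theorem for the norming used in $T_n(x)$. To our knowledge, Theorem 2.2, the criterion of Theorem 2.3(b) and the exact description in Theorem 2.4 are new.

### 2.2. Main results

The first theorem has no hypothesis besides (1).

**Theorem 2.2.** *Let $f$ be any density on $\mathbb R^d$ and let $(k_n)$ satisfy (1).*

*(a) We have*
$$\int\sup_{t}\left|P\Big(\sqrt{k_n}\,\frac{f_{k_n}(x)-\bar f_n(x)}{\bar f_n(x)}\le t\Big)-\Phi(t)\right|\mu(dx)\longrightarrow0.$$

*(b) For $\mu$-almost every $x$, if $T_n(x)$ converges in distribution, then $b_n(x)$ has a finite limit $\theta$ and the limit law is $\mathcal N(\theta,1)$.*

*(c) Let $X$ have law $\mu$ and be independent of the sample. Then $T_n(X)$ converges in distribution if and only if $b_n(X)$ does. Its limit is the convolution of $\mathcal N(0,1)$ with the limit law of $b_n(X)$.*

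At a prescribed point we use three conditions. The first two concern only $(k_n)$, and the third only $f$.

**(S)** $(k_n-k_{n+1})^+=o(\sqrt{k_n})$.

**(T)** Every element of $\Gamma$ is a translation.

**(R)** $\varphi_x(r')-\varphi_x(r)=o\big(|\varphi_x(r)|+|r'/r-1|\big)$ as $r\to0$ and $r'/r\to1$.

**Theorem 2.3.** *Assume (1) and $f(x)>0$.*

*(a) Under (S), if $T_n(x)$ converges in distribution, then $b_n(x)$ has a finite limit $\theta$ and the limit law is $\mathcal N(\theta,1)$. If in addition (T) fails, then $\theta=0$.*

*(b) Suppose either that (S) and (T) hold, or that (R) holds. Then $T_n(x)$ converges in distribution if and only if $b_n(x)$ has a finite limit $\theta$. The limit law is $\mathcal N(\theta,1)$.*

Every nondecreasing sequence satisfies (S). Every regularly varying sequence of index $\beta\in[0,1)$ satisfies (T). Indeed, if $\gamma_{n_j,m_j}$ converges then $s_{m_j}-s_{n_j}\to0$. As $n/k_n$ is regularly varying with positive index, Potter's bounds (7) give $m_j/n_j\to1$, whence $k_{m_j}/k_{n_j}\to1$. For $k_n=\lfloor cn^\beta\rfloor$ with $0<\beta<1$, the criterion therefore holds for every density at every point where it is positive.

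Expansion (2) implies (R), since it gives $\varphi_x(r')/\varphi_x(r)\to1$. It also gives

$$b_n(x)\sim C_xV_d^{-\alpha_x/d}f(x)^{-1-\alpha_x/d}\big(k_n^{1+d/(2\alpha_x)}/n\big)^{\alpha_x/d}.$$

So Theorem 2.1 is a special case of Theorem 2.3(b).

Condition (R) also holds when the means of $f$ over the spheres centred at $x$ tend to $f(x)$ as the radius tends to zero. In that case polar coordinates give $\varphi_x(r')-\varphi_x(r)=o(|r'/r-1|)$. This covers continuity points. If $d\ge2$ and $f\in L^p_{\rm loc}$ with $p>d/(d-1)$, the spherical means converge almost everywhere, by the maximal theorems of Stein (17) and Bourgain (8). For such densities the converse of Theorem 2.2(b) thus holds for all sequences satisfying (1). We do not claim this converse when both $f$ and $(k_n)$ are arbitrary.

The last theorem identifies all the limit laws. Let $\mathcal G$ be the closed group of increasing affine maps generated by the nonconstant elements of $\Gamma$. Let $\mathcal A$ be the orbit under $\mathcal G$ of the set of values of the constant elements.

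**Theorem 2.4.** *Fix $x\in\mathbb R^d$, $\ell>0$ and a sequence satisfying (1).*

*(a) The law of $Q(Z)$ is the limit of $T_n(x)$ for some density with $f(x)=\ell$ if and only if $Q$ is compatible with $(k_n)$. The density can then be chosen radial about $x$, with $x$ a Lebesgue point.*

*(b) All these laws are Gaussian if and only if $\mathcal G$ contains all translations or $\mathcal A$ is dense in $\mathbb R$.*

### 2.3. Proofs

Theorem 2.2 will follow from Lemmas 2.5 and 2.6, Theorem 2.4 from Lemmas 2.7 and 2.8, and Theorem 2.3 from Lemmas 2.5, 2.7 and 2.9. All three start from the following representation.

Fix $x$ with $f(x)>0$. Let $\xi=-\log\big(f(x)V_d\|X_1-x\|^d\big)$ and

$$\Lambda(s)=-\log P(\xi\ge s),\qquad \Psi(y)=\inf\{s:\Lambda(s)\ge y\}.$$

The function $\Lambda:\mathbb R\to[0,\infty]$ is continuous and nondecreasing, and $\Psi(y)\le s$ if and only if $y\le\Lambda(s)$. Hence $\xi$ has the law of $\Psi(E)$, where $E$ is standard exponential. Put

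$$Q_n=A_n^{-1}\Psi A_n,\qquad H_n=A_n^{-1}\Lambda A_n,\qquad W_n=\sqrt{k_n}\log\frac{f_{k_n}(x)}{f(x)}.$$

Explicitly,

$$H_n(t)=-\sqrt{k_n}\log\frac{\mu(B(x,r_ne^{-\varepsilon_nt/d}))}{p_n}=t-\sqrt{k_n}\log\big(1+\varphi_x(r_ne^{-\varepsilon_nt/d})\big). \tag{3}$$

In particular, for $\theta\in[-\infty,\infty]$, we have $b_n(x)\to\theta$ if and only if $H_n(0)\to-\theta$.

**Lemma 2.5.** *The following statements hold, also along any subsequence.*

*(a) $\sup_t|P(W_n\le t)-\Phi(H_n(t))|\to0$.*

*(b) $T_n(x)$ converges in law to $Q(Z)$ if and only if $Q_n\to Q$ at the continuity points of $Q$.*

*(c) If $\theta\in[-\infty,\infty]$ and $H_n(t)\to t-\theta$ for all $t$, then $b_n(x)\to\theta$ and $P(T_n(x)\le t)\to\Phi(t-\theta)$ for all $t$. Conversely, convergence of $T_n(x)$ to $\mathcal N(\theta,1)$ implies $H_n(t)\to t-\theta$ for all $t$.*

*Proof.* The variable $A_n(W_n)$ is the $k_n$-th largest of $n$ independent copies of $\xi$. By Rényi's representation of exponential order statistics, $W_n$ has the law of $Q_n(Z_n)$, where

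$$Z_n=\sqrt{k_n}\Big(\sum_{i=k_n}^nE_i/i-s_n\Big)$$

and the $E_i$ are independent standard exponentials. The sum has mean $s_n+O(1/k_n)$ and variance equivalent to $1/k_n$, and Lyapunov's theorem shows that $Z_n$ tends in law to $Z$. Since $P(W_n\le t)=P(Z_n\le H_n(t))$, Pólya's theorem gives (a).

The function $\Phi\circ H_n$ is the distribution function of $Q_n(Z)$, a variable which is finite with probability tending to one. Its quantile function is $Q_n\circ\Phi^{-1}$. Weak convergence is equivalent to convergence of quantile functions at continuity points, so (b) holds with $W_n$ in place of $T_n(x)$. Finally $T_n(x)=\sqrt{k_n}(e^{\varepsilon_nW_n}-1)$, and the increasing maps $w\mapsto\sqrt{k_n}(e^{\varepsilon_nw}-1)$ tend locally uniformly to the identity. This gives (b) and, together with (a), also (c). □

For Theorem 2.2 we must show that $f$ is close to $f(x)$ on a very thin shell about the sphere of radius $\rho_n(x)$. The Lebesgue differentiation theorem gives no such information. We use instead the regularity of the radius as a function of $x$. That it is 1-Lipschitz is well known; see Chazal, Cohen-Steiner and Mérigot (9). We shall see that, after smoothing, its gradient is small at most points.

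By Gaussian convolution, choose smooth positive densities $g_n$ with $\|g_n-f\|_1\le n^{-2}$. For large $n$ define $\sigma_n(x)$ by $\int_{B(x,\sigma_n(x))}g_n=p_n$. Since $\varepsilon_np_n\ge1/n$,

$$\mu(B(x,\sigma_n(x)))=p_n(1+o(\varepsilon_n)). \tag{4}$$

Let $L$ be the set of Lebesgue points with $f(x)>0$. For $x\in L$, (4) gives $\sigma_n(x)\to0$ and

$$f(x)V_d\,\sigma_n(x)^d\sim p_n. \tag{5}$$

**Lemma 2.6: Thin shells.** *Let $M>0$ and $h_n=M\varepsilon_np_n^{1/d}$. Then*

$$J_{n,M}(x)=\frac1{\varepsilon_np_n}\int_{\{y:\ |\|y-x\|-\sigma_n(x)|\le h_n\}}|f(y)-f(x)|\,dy$$

*tends to zero in $\mu$-measure.*

*Proof.* It is enough to prove convergence in Lebesgue measure on each bounded Borel set $F\subset L$. Let $d\omega$ be the uniform probability on the unit sphere (on $\{-1,1\}$ if $d=1$). By the implicit function theorem, $\sigma_n$ is continuously differentiable and

$$v_n(x):=\nabla\sigma_n(x)=-\frac{\int\omega\,g_n(x+\sigma_n(x)\omega)\,d\omega}{\int g_n(x+\sigma_n(x)\omega)\,d\omega}. \tag{6}$$

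As $g_n>0$, we have $\|v_n\|<1$.

*Step 1: a change of variables.* Fix $\omega$ and $h\in\mathbb R$. The map $x\mapsto x+(\sigma_n(x)+h)\omega$ has Jacobian $1+\omega\cdot v_n(x)>0$. It sends each line parallel to $\omega$ into itself and is strictly increasing on it, so it is injective. Hence, for every Borel $q\ge0$,

$$\int q\big(x+(\sigma_n(x)+h)\omega\big)(1+\omega\cdot v_n(x))\,dx\le\int q. \tag{7}$$

Set

$$D_n(x,h)=\int\big|g_n\big(x+(\sigma_n(x)+h)\omega\big)-f(x)\big|\,(1+\omega\cdot v_n(x))\,d\omega.$$

Let $\psi$ be continuous with compact support, with modulus of continuity $w_\psi$. We have

$$|g_n(y)-f(x)|\le|g_n-\psi|(y)+|\psi(y)-\psi(x)|+|\psi-f|(x).$$

Using (7) and $\int(1+\omega\cdot v_n)\,d\omega=1$, we obtain for $|h|\le h_n$

$$\int_FD_n(x,h)\,dx\le\|g_n-\psi\|_1+\int_Fw_\psi(\sigma_n(x)+h_n)\,dx+\|\psi-f\|_1.$$

The middle term tends to zero by dominated convergence, and $\|\psi-f\|_1$ can be made arbitrarily small. Therefore

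$$\sup_{|h|\le h_n}\int_FD_n(x,h)\,dx\to0. \tag{8}$$

*Step 2: the gradient is small.* Fix $x$ and write

$$v=v_n(x),\quad D=D_n(x,0),\quad u(\omega)=g_n(x+\sigma_n(x)\omega),\quad \bar u=\int u\,d\omega,\quad a=\int|u-f(x)|\,d\omega.$$

By (6), $\int\omega u\,d\omega=-\bar uv$. Since $\int\omega\,d\omega=0$, this gives

$$\bar u(1-\|v\|^2)=\int u\,(1+\omega\cdot v)\,d\omega\ge f(x)-D,$$

$$\bar u\|v\|=\Big\|\int\omega\,(u-f(x))\,d\omega\Big\|\le a.$$

Also $a(1-\|v\|)\le D$. Combining the three inequalities,

$$\|v\|(f(x)-D)\le\bar u\|v\|(1-\|v\|^2)\le a(1-\|v\|^2)\le2D.$$

Thus $f(x)\|v_n(x)\|\le3D_n(x,0)$. By (8), $v_n\to0$ in measure on $F$.

*Step 3: conclusion.* The set of $x\in F$ with $\|v_n(x)\|>1/2$ or $\sigma_n(x)\le h_n$ has measure tending to zero, by Step 2 and (5). Outside it we have $1+\omega\cdot v_n\ge1/2$, and polar coordinates give

$$J_{n,M}(x)\le\frac1n+\frac{2dV_d(2\sigma_n(x))^{d-1}h_n}{\varepsilon_np_n}\cdot\frac1{h_n}\int_{-h_n}^{h_n}D_n(x,h)\,dh.$$

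Here $1/n$ accounts for replacing $f(y)$ by $g_n(y)$. In the product, the first factor has a finite limit at each $x\in F$ by (5). The second tends to zero in $L^1(F)$ by (8). □

**Proof of Theorem 2.2.** By Lemma 2.6 and a diagonal argument, every subsequence contains a subsequence $N$ along which, for $\mu$-almost every $x\in L$, $J_{n,M}(x)\to0$ for all integers $M$. Fix such an $x$ and let $n\to\infty$ in $N$. From (4) and (5), for every $t$,

$$\mu\big(B(x,\sigma_ne^{-\varepsilon_nt/d})\big)=p_n\big(1-\varepsilon_nt+o(\varepsilon_n)\big). \tag{9}$$

Define $\tau_n$ by $\sigma_n=r_ne^{-\varepsilon_n\tau_n/d}$. By (3), relation (9) says that

$$H_n(\tau_n+t)\to t\quad\text{for all }t. \tag{10}$$

Lemma 2.5(a) then shows that $W_n-\tau_n$ tends in law to $Z$. Relation (9) also gives $\log(\rho_n/\sigma_n)=o(\varepsilon_n)$, so that $\sqrt{k_n}\log(\bar f_n(x)/f(x))=\tau_n+o(1)$. Hence $\sqrt{k_n}\log(f_{k_n}(x)/\bar f_n(x))$ tends in law to $Z$, and so does $\sqrt{k_n}(f_{k_n}(x)/\bar f_n(x)-1)$. Pólya's theorem and dominated convergence give (a) along $N$. As the initial subsequence was arbitrary, (a) follows.

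Next take any subsequence of $N$ along which $\tau_n\to\tau\in[-\infty,\infty]$. By (10) and monotonicity, $H_n(t)\to t-\tau$ for all $t$. So Lemma 2.5(c) gives, along this subsequence,

$$b_n(x)\to\tau,\qquad P(T_n(x)\le t)\to\Phi(t-\tau). \tag{11}$$

If the whole sequence $T_n(x)$ converges in law, then $\tau$ is finite and the limit is $\mathcal N(\tau,1)$. Lemma 2.5(c), applied to the whole sequence, gives $b_n(x)\to\tau$. This proves (b).

Finally, (11) shows that $P(T_n(x)\le t)-\Phi(t-b_n(x))\to0$ along $N$. Integrating in $x$, and using again that the initial subsequence was arbitrary, we get

$$P(T_n(X)\le t)-P(Z+b_n(X)\le t)\to0\quad\text{for all }t,$$

with $Z$ independent of $X$. The characteristic function of $Z$ does not vanish. By Lévy's continuity theorem, $Z+b_n(X)$ therefore converges in law if and only if $b_n(X)$ does. This proves (c). □

We now turn to the limit laws at a fixed point.

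**Lemma 2.7: Necessary condition.** *If $T_n(x)$ converges in law to $Q(Z)$, then $Q$ is compatible with $(k_n)$.*

*Proof.* We have $Q_n\circ\gamma_{n,m}=A_n^{-1}\Psi A_m=\gamma_{n,m}\circ Q_m$. Let $\gamma_{n_j,m_j}\to\gamma\in\Gamma$ and let $z$ be a continuity point of $Q$. Lemma 2.5(b) and monotonicity give

$$Q(\gamma(z))\le\gamma(Q(z))\le Q(\gamma(z)+).$$

For constant $\gamma$ this is the required condition. Otherwise $Q\circ\gamma=\gamma\circ Q$ outside a countable set, and hence everywhere by left continuity. □

**Lemma 2.8: Sufficient condition.** *If $Q$ is compatible with $(k_n)$, there is a density, radial about $x$, with $f(x)=\ell$ and $x$ a Lebesgue point, for which $T_n(x)$ converges in law to $Q(Z)$.*

*Proof.* We construct $\Psi$ by monotone interpolation. Compatibility implies, for all $\gamma\in\Gamma$ and all $z$,

$$Q(\gamma(z))\le\gamma(Q(z)),\qquad \gamma(Q(z+))\le Q(\gamma(z)+). \tag{12}$$

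Call a rational point $(u,v)$ *lower* if $v<Q(u)$, and a rational point $(u',v')$ *upper* if $v'>Q(u'+)$. Enumerate both families.

*Step 1: two constraints.* Fix a lower point and an upper point. We claim that, for all large $n$ and $m$,

$$A_n(u)\le A_m(u')\ \Longrightarrow\ A_n(v)\le A_m(v'). \tag{13}$$

Suppose that (13) fails along some $n_j,m_j\to\infty$.

Assume first that $k_{m_j}\ge k_{n_j}$ infinitely often. For these $j$ we have $u\le\gamma_{n_j,m_j}(u')$ and $v>\gamma_{n_j,m_j}(v')$. The slopes are at most one, so the intercepts are bounded. A subsequence thus converges to some $\gamma\in\Gamma$ with $u\le\gamma(u')$ and $v\ge\gamma(v')$. By (12),

$$v<Q(u)\le Q(\gamma(u'))\le\gamma(Q(u'))\le\gamma(v')\le v,$$

which is impossible.

In the other case, a subsequence of $\gamma_{m_j,n_j}$ converges in the same way to some $\gamma\in\Gamma$ with $\gamma(u)\le u'$ and $\gamma(v)\ge v'$. Then

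$$v'>Q(u'+)\ge Q(\gamma(u)+)\ge\gamma(Q(u+))\ge\gamma(v)\ge v',$$

which is again impossible.

*Step 2: all the constraints.* Choose $S_j\uparrow\infty$ such that, whenever $s_n,s_m\ge S_j-2$, the following hold for the first $j$ lower points and the first $j$ upper points:

- (13) is true for every pair formed by one point of each kind;
- all their coordinates are at most $1/(j\varepsilon_n)$ in absolute value.

For $s_n\ge S_1$ let $j(n)=\max\{j:S_j\le s_n\}$, which tends to infinity. Let $\mathcal L$ be the set of all points $(A_n(u),A_n(v))$, where $s_n\ge S_1$ and $(u,v)$ is among the first $j(n)$ lower points. Define $\mathcal U$ likewise from the upper points. Both coordinates of a point with index $n$ are within $1/j(n)$ of $s_n$.

If $(y,w)\in\mathcal L$, $(y',w')\in\mathcal U$ and $y\le y'$, then $w\le w'$. Indeed, otherwise the indices $n,m$ of the two points would satisfy $|s_n-s_m|\le2$. Both $s_n$ and $s_m$ would then be at least $S_j-2$ for $j=\max(j(n),j(m))$, contradicting (13).

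Consequently the nondecreasing function

$$\Psi_0(y)=\sup\{w':(y',w')\in\mathcal L,\ y'\le y\},\qquad\sup\emptyset=-\infty,$$

satisfies

$$\Psi_0(y)\ge w\ \text{ for }(y,w)\in\mathcal L,\qquad\Psi_0(y)\le w\ \text{ for }(y,w)\in\mathcal U. \tag{14}$$

*Step 3: regularisation.* Put

$$\eta(y)=\sup_{(y',w')\in\mathcal L\cup\mathcal U}\big(|w'-y'|-|y-y'|\big)^+.$$

This function is 1-Lipschitz and bounded by 2, and it tends to zero as $y\to\infty$. Moreover $|w-y|\le\eta(y)$ on $\mathcal L\cup\mathcal U$. Hence

$$\Psi_1(y)=\min\big\{y+\eta(y),\ \max\{\Psi_0(y),\,y-\eta(y)\}\big\}$$

is finite and nondecreasing, still satisfies (14), and $\Psi_1(y)-y\to0$ as $y\to\infty$.

Let $\chi(y)=\min(\{1\}\cup\{\varepsilon_n^2:s_n\le y+1\})$, a positive nonincreasing function. For $y>0$ set

$$\Psi(y)=\Psi_1(y-)-\int_y^\infty\chi(t)e^{-t}\,dt.$$

Then $\Psi$ is left-continuous and $\Psi(y)-y\to0$. On each bounded interval its difference quotients are bounded below by a positive constant, so $\Psi(E)$ has a density. Let $\mu$ be the law of

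$$x+\big(e^{-\Psi(E)}/(\ell V_d)\big)^{1/d}\omega,$$

with $\omega$ uniform on the sphere and independent of $E$. It has a radial density, and we set $f(x)=\ell$. The function $\Psi$ is the one associated with $(f,x)$ at the start of this subsection. Since $P(\Psi(E)\ge s)\sim e^{-s}$, the point $x$ is a Lebesgue point.

Let $z$ be a continuity point of $Q$ and let $\delta>0$. There are a lower point with $u<z$ and $v>Q(z)-\delta$, and an upper point with $u'>z$ and $v'<Q(z)+\delta$. For large $n$, the integral above is at most $\varepsilon_n^2$ at $y=A_n(z)$. So (14) gives $v-\varepsilon_n\le Q_n(z)\le v'$. Thus $Q_n(z)\to Q(z)$, and Lemma 2.5(b) applies. □

**Proof of Theorem 2.4.** Part (a) is Lemmas 2.7 and 2.8.

For (b), the increasing affine maps commuting with $Q$ form a group. It is closed, as one sees by passing to the limit at continuity points and using left continuity. It also preserves the set $\{a:Q(a)\le a\le Q(a+)\}$. So $Q$ is compatible if and only if it commutes with $\mathcal G$ and this set contains $\mathcal A$.

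If $\mathcal G$ contains all translations, then $Q(z)=z+Q(0)$. If $\mathcal A$ is dense, then for $a<z<a'$ with $a,a'\in\mathcal A$ we have $a\le Q(a+)\le Q(z)\le Q(a')\le a'$, so $Q(z)=z$. In both cases the limit is Gaussian.

Suppose that neither condition holds. The translations in $\mathcal G$ form a group $a\mathbb Z$ with $a\ge0$.

- If $a>0$, conjugation by an element of slope $c$ multiplies translations by $c$. Hence $c=1$ and $\mathcal G=a\mathbb Z$.
- If $a=0$, all commutators are trivial, since they are translations. So $\mathcal G$ is abelian, and its elements are dilations about a common centre $z_0$. Their ratios form a closed subgroup of $(0,\infty)$.

If all ratios occur, one of the open half-lines ending at $z_0$ misses $\mathcal A$. Take $Q(z)=z_0+2(z-z_0)$ on it and $Q(z)=z$ elsewhere.

In the remaining cases $\mathcal G$ is trivial or cyclic. There is then a bounded open interval $I$, disjoint from $\mathcal A$, whose images under $\mathcal G$ are pairwise disjoint. Let $q$ be an increasing homeomorphism of $I$ other than the identity. Take $Q=\gamma q\gamma^{-1}$ on $\gamma(I)$ for each $\gamma\in\mathcal G$, and $Q(z)=z$ elsewhere.

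In each case $Q$ is compatible and not affine, so $Q(Z)$ is a non-Gaussian limit. □

It remains to exploit (S). Under this condition,

$$(s_{n+1}-s_n)^+\le\frac1n+\frac{(k_n-k_{n+1})^+}{k_{n+1}}=o\big(\min(\varepsilon_n,\varepsilon_{n+1})\big).$$

Let $\nu(s)=\min\{n:s_n\ge s\}$, which is nondecreasing and tends to infinity with $s$. Then, as $s\to\infty$,

$$s_{\nu(s)-1}<s\le s_{\nu(s)},\qquad s_m=s+o(\varepsilon_m)\ \text{ for }m\in\{\nu(s)-1,\nu(s)\}. \tag{15}$$

**Lemma 2.9.** *Under (S), $\Gamma$ contains $z\mapsto z+a$ for every $a>0$.*

*Proof.* Let $y_0=0$, $n_j=\nu(y_j)$ and $y_{j+1}=y_j+a\varepsilon_{n_j}$. If $(y_j)$ were bounded, so would be $(n_j)$, and the increments of $(y_j)$ would be bounded below. Hence $y_j\to\infty$ and $\sum\varepsilon_{n_j}=\infty$. The ratio test gives $\limsup\varepsilon_{n_{j+1}}/\varepsilon_{n_j}\ge1$.

On the other hand, $\varepsilon_n=n^{-1/2}e^{s_n/2}$ and $n_{j+1}\ge n_j$, while $s_{n_{j+1}}-s_{n_j}\to0$ by (15). So this upper limit is at most one. Along a subsequence the ratio therefore tends to one, and (15) gives $(s_{n_{j+1}}-s_{n_j})/\varepsilon_{n_j}\to a$. □

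**Proof of Theorem 2.3.** (a) By Lemmas 2.7 and 2.9, a limit $Q(Z)$ satisfies $Q(z)=z+\theta$ for some $\theta$. Lemma 2.5(c) gives $b_n(x)\to\theta$. Compatibility of this $Q$ with a map of slope $c<1$ forces $\theta=0$.

(b) Assume (S) and (T). Necessity is part (a). Conversely, suppose that $b_n(x)\to\theta$, that is, $H_n(0)\to-\theta$. Fix $t$, put $s=A_n(t)$, and let $m=m(n)$ be either $\nu(s)-1$ or $\nu(s)$. By (15),

$$|s_m-s_n|\le|t|\varepsilon_n+o(\varepsilon_m).$$

Thus whichever of $\gamma_{n,m}$ and $\gamma_{m,n}$ has slope at most one has a bounded intercept. Its limit points lie in $\Gamma$, so (T) gives $\varepsilon_m/\varepsilon_n\to1$. Therefore

$$\Lambda(s_m)=s_m+\varepsilon_mH_m(0)=s-\theta\varepsilon_n+o(\varepsilon_n)$$

for both choices of $m$. By (15) and monotonicity, the same expansion holds for $\Lambda(s)$. Hence $H_n(t)\to t-\theta$, and Lemma 2.5(c) applies.

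Assume now (R). For each $t$,

$$\sqrt{k_n}\,\varphi_x(r_ne^{-\varepsilon_nt/d})=b_n(x)+o(1+|b_n(x)|).$$

Along any subsequence on which $b_n(x)\to\theta\in[-\infty,\infty]$, formula (3) gives $H_n(t)\to t-\theta$, and so $P(T_n(x)\le t)\to\Phi(t-\theta)$. Thus $T_n(x)$ converges in law exactly when $b_n(x)$ has a single limit point and this point is finite. □

## 3. Examples

In these examples $k_n$ is specified for large $n$ only.

**A density without regularity index.** Let $f(y)=c(1+\cos(1/y))$ for $0<|y|<1$, with $c$ the normalising constant, and let $f(0)=c$. Integration by parts gives

$$\varphi_0(r)=-r\sin(1/r)+O(r^2),$$

so (2) fails at the origin. For $k_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$,

$$b_n(0)=-\frac{k_n^{3/2}}{2cn}\Big(\sin\frac{2cn}{k_n}+o(1)\Big).$$

The argument of the sine tends to infinity with upward steps tending to zero, so the sine has both $1$ and $-1$ as limit points. By Theorem 2.3(b), $T_n(0)$ converges in distribution if and only if $\beta<2/3$, and the limit is $\mathcal N(0,1)$. Unlike in Theorem 2.1, there is no limit at the critical exponent.

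**Updating the proportion of neighbours when the sample doubles.** Let $k_n=\lceil2^{-j/2}n\rceil$ for $2^j\le n<2^{j+1}$. Then $s_n=(j/2)\log2+O(1/k_n)$, and

$$\Gamma=\{z\mapsto cz:2^{-1/2}\le c\le1\}.$$

By Theorem 2.4, the possible limits are exactly the laws of

$$\sigma_+\max(Z,0)+\sigma_-\min(Z,0),\qquad\sigma_+,\sigma_-\ge0.$$

Centred Gaussian laws of every variance occur, as do skewed laws, but $\mathcal N(\theta,1)$ with $\theta\ne0$ does not.

**Sharpness of (S).** Let $u_j\uparrow\infty$ with $u_{j+1}/u_j\to1$, and put

$$k_n=\lceil4n/u_j^2\rceil\quad\text{when }u_j\le2n^{1/4}<u_{j+1}.$$

Then $k_n\sim\sqrt n$, $\sqrt{k_n}\sim u_j/2$ and $s_n=2\log(u_j/2)+O(1/k_n)$. If $m$ lies in block $i$ and $k_m\ge k_n/2$, the intercept of $\gamma_{n,m}$ is $(1+o(1))u_j\log(u_i/u_j)+o(1)$. It stays bounded only if $u_i-u_j$ does. In that case it equals $u_i-u_j+o(1)$ and the slope tends to one.

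For $u_j=aj$ with $a>0$, the set $\Gamma$ consists of the translations by multiples of $a$, and

$$\limsup_n\frac{(k_n-k_{n+1})^+}{\sqrt{k_n}}=a.$$

The limits are the laws of $Q(Z)$ with $Q(z)-z$ of period $a$. They include the lattice law of $a\lceil Z/a\rceil$. So the $o(\sqrt{k_n})$ in (S) cannot be replaced by $a\sqrt{k_n}$, however small $a$ is.

For $u_j=j^2$, the set $\Gamma$ contains only the identity. Along this single sequence $k_n\sim\sqrt n$, every probability law on $\mathbb R$ is the limit of $T_n(x)$ at a Lebesgue point of some density.

**Condition (T) cannot be dropped from Theorem 2.3(b).** Let $K_j=2^{j^2}$, and let $k_n=K_j$ for $K_j^2\le n<K_{j+1}^2$. This sequence is nondecreasing. Put $y_j=\log K_j$ and $e_j=K_j^{-1/2}$, and take the radial density determined by

$$\Lambda(s)=s+\tfrac12\sum_{j\ge2}\big(e_j-|s-y_j+e_j|\big)^+,\qquad s\ge0.$$

If $s_n\in(y_j-2e_j,y_j)$, then $n<K_j^2$, and so $0\le H_n(0)\le e_j/(2e_{j-1})$. For all other $n$ we have $H_n(0)=0$. Hence $b_n(x)\to0$. However, $H_n(-1)=-1/2$ for $n=K_j^2$. By Theorem 2.3(a) and Lemma 2.5(c), $T_n(x)$ has no limit law.

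**The convergence in Theorem 2.2(a) need not hold almost everywhere.** Remove from $[0,1]$ the open intervals with centres $i2^{-j}$ and half-lengths $2^{-j}j^{-2}$, for $i\in\mathbb Z$ and $j\ge4$. The remaining set has positive measure, since $\sum_{j\ge4}2j^{-2}<1$. Let $f$ be the uniform density on it, and let $k_n=\lfloor\sqrt n\rfloor$.

Suppose that the integrand in Theorem 2.2(a) tends to zero at some $x\in L$. By Lemma 2.5(a) and (3), relation (9) then holds along the whole sequence, with $\rho_n$ in place of $\sigma_n$. Choose a centre $x+\delta_j$ of generation $j$ with $2^{-j}\le\delta_j\le2^{1-j}$, and take $n=\nu(-\log\mu(B(x,\delta_j)))$. By (15) and (9), $\rho_n=\delta_j(1+o(\varepsilon_n))$. Moreover $\varepsilon_n$ is of order $2^{-j/2}=o(j^{-2})$.

For large $j$, the interval $[x+\rho_n,x+\rho_ne^{\varepsilon_n}]$ therefore lies inside a removed interval. The shell between the radii $\rho_n$ and $\rho_ne^{\varepsilon_n}$ has mass at most $(1/2+o(1))p_n\varepsilon_n$, which contradicts (9) with $t=-1$. So the integrand fails to tend to zero at $\mu$-almost every point, although its integral does.
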